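# Outcome-Free Inference and the Efficiency of Double Selection in Logistic Models with Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-selection inference on a logistic coefficient $\alpha_0$ rests on two sparse equations: the outcome regression, and a weighted regression of the treatment on the controls. The weights depend on $\alpha_0$. This paper asks how much the second assumption says about $\alpha_0$ itself. Generically, it determines $|\alpha_0|$ from the regressors alone. On a ball of laws whose radius does not shrink with $n$, it yields root-$n$ confidence intervals that use no outcomes, with $p\gg n$ controls and sparsity $s^2\log^2p=o(n)$. When outcomes are observed, the variance of double selection is the local minimax bound if and only if a third regression puts vanishing mass on coefficients of order $1/s$ or smaller. Otherwise it can be reduced, by a factor of up to $1/\bar w-3$, where $\bar w$ is an average outcome variance. This ceiling is sharp. We construct an estimator that is uniformly valid, is asymptotically never worse than double selection, and realizes gains arbitrarily close to the ceiling in explicit designs.

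## 1. Introduction

Inference on one coefficient of a logistic model with more controls than observations is now routine. The standard methods assume two sparse equations. The first is the outcome regression. The second regresses the treatment on the controls, with the conditional variance of the outcome as weight, and its residual serves as an instrument. Belloni, Chernozhukov and Wei [1] built their optimal instrument and double selection estimators on this pair. The second assumption is equivalent to sparsity of a row of the inverse Fisher information, which underlies the debiased Lasso [2] and the decorrelated score [3]. These estimators share an asymptotic variance $\Sigma_0^2$, usually regarded as the efficiency bound.

The weights involve the coefficient $\alpha_0$ that is being estimated. Sparsity of the second equation is therefore a joint restriction on $\alpha_0$ and the law of the regressors, a feature that the linear model lacks. *How much information about $\alpha_0$ does this restriction carry?*

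It can carry enough to make the outcomes unnecessary, both for identification up to sign (Theorem 1) and for root-$n$ inference with $p\gg n$ (Theorem 2). With outcomes, Theorem 3 gives a necessary and sufficient condition for $\Sigma_0^2$ to be the efficiency bound, and the largest possible improvement when it is not. The condition holds for Gaussian designs. It can fail for a randomized treatment whose variance depends on many controls. Theorem 4 gives a data-driven estimator that dominates double selection.

Three earlier papers are closest. Xia, Nan and Li [4] note that sparsity of the inverse information depends on the unknown coefficients, and argue that it often fails. We study what follows when it holds. Janková and van de Geer [5] prove high-dimensional efficiency bounds and stress that the least favourable direction must stay in the model. Van de Geer [6] beats the usual variance in the linear model when the relevant row of the precision matrix is *not* sparse. Here that row and the outcome equation are both sparse, and the gain arises because the regressors are not ancillary. To our knowledge this source of information has not been studied.

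Several tools are borrowed. The information matrix of a moment model is due to Chamberlain [7], and minimizing variance under a sup-norm constraint comes from [8, 6]. Our lower bound combines Maurey's random sparsification with the second moment method; the scale $s^2$ that appears in it is familiar from sparse normal means [9, 10]. Medians of means and averaged subgradient descent go back to [11]. Debiasing of large moment systems is developed in [12]; our version sums a thresholded Neumann series and needs no sparse inverse.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 solves an example. Section 5 discusses the efficiency argument of [1] and the limits of the results. Proofs are in Appendix A, and auxiliary lemmas in Appendix B.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_1$ for the first basis vector, and $\ell=\log(p\vee n)$. The map $S_t$ is coordinatewise soft thresholding at level $t$, and $\Pi_{\mathcal K}$ is the projection on a convex set $\mathcal K$. The Hellinger distance is $\mathrm{Hel}(P,\tilde P)=\|\sqrt{dP}-\sqrt{d\tilde P}\|_{L^2}$. The constants $C'$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the constants in the stated conditions.

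## 2. Setup and Method

We observe $n$ independent copies of $(y,d,x)\in\{0,1\}\times\mathbb R\times\mathbb R^p$. Let $G$ be the logistic function, $X=(d,x')'$, $\eta=(\alpha,\beta')'$ and $\gamma=(\eta',\theta')'\in\mathbb R^{2p+1}$. The model of [1] is
$$\mathrm E[y\mid X]=G(X'\eta_0),\tag{1}$$
$$\mathrm E[m(\gamma_0)]=0,\qquad m(\gamma):=G'(X'\eta)(d-x'\theta)\,x,\tag{2}$$
with $\beta_0$ and $\theta_0$ sparse. Put
$$w=G'(X'\eta_0),\qquad z=d-x'\theta_0,\qquad \tau=1-2G(X'\eta_0).$$
Then $G''(X'\eta_0)=w\tau$ and $\tau^2=1-4w$. The variable $z$ is the optimal instrument of [1], and $\Sigma_0^2=1/\mathrm E[wz^2]$.

Stack the two equations:
$$g(\gamma)=\begin{pmatrix}c_1\{y-G(X'\eta)\}X\\ c_2\,m(\gamma)\end{pmatrix},\qquad J(\gamma)=-\mathrm E[\partial_\gamma g(\gamma)],\qquad V(\gamma)=\mathrm E[g(\gamma)g(\gamma)'].\tag{3}$$
The constants $c_1,c_2>0$ are step sizes, fixed in Lemma 1. At $\gamma_0$,
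$$J=\begin{pmatrix}c_1H&0\\-c_2B&c_2A\end{pmatrix},\qquad V=\begin{pmatrix}c_1^2H&0\\0&c_2^2\Omega\end{pmatrix},$$
where $H=\mathrm E[wXX']$, $A=\mathrm E[wxx']$, $B=\mathrm E[w\tau z\,xX']$ and $\Omega=\mathrm E[w^2z^2xx']$. The information matrix $\mathcal I=J'V^{-1}J$ satisfies
$$h'\mathcal Ih=h_\eta'Hh_\eta+(Bh_\eta-Ah_\theta)'\Omega^{-1}(Bh_\eta-Ah_\theta).\tag{4}$$

The first term comes from the outcomes and the second from the regressors. The second vanishes if $\theta$ is free to move by $h_\theta=A^{-1}Bh_\eta$. Along the usual least favourable direction $h_\eta=(1,-\theta_0')'$, this movement is
$$\vartheta:=A^{-1}\mathrm E[w\tau z^2x].$$
Thus $\vartheta$ is the coefficient vector of a *third regression*, of $\tau z^2$ on $x$ with weights $w$. Nothing in the model makes it sparse.

Call $\nu$ *$\lambda$-immune* if $\|J'\nu-e_1\|_\infty\le\lambda$, and define
$$\Sigma^2(\lambda)=\min\{\nu'V\nu:\ \nu\text{ is }\lambda\text{-immune}\}.$$
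The only $0$-immune vector is $\nu_0=c_1^{-1}\Sigma_0^2\,(1,-\theta_0',0')'$. It gives the estimating equation of [1], and $\Sigma^2(0)=\Sigma_0^2$.

### 2.1. The Estimator

Choose sequences $\lambda$ and $M$ with
$$M\ge1/\lambda,\qquad \zeta:=\lambda s\sqrt\ell+M\sqrt{\ell/n}\to0.\tag{5}$$
This is possible exactly when $s^2\ell^2/n\to0$. With $\rho\in(0,1)$ from Lemma 1, set
$$n_1=\lceil\zeta^{1/2}n\rceil,\quad \epsilon=\sqrt{\ell/n_1},\quad K=\min\{k:\rho^k\le\epsilon\},\quad b_k=\lceil\rho^kn_1\rceil,\quad T=\lceil\zeta^{-1/2}\rceil.$$

For a vector-valued function $Z$ of one observation, define $\widehat{\mathrm E}_b[Z;v]$ as follows. Split $b$ unused observations into $\lceil32\ell\rceil$ equal blocks, discarding any remainder. Take the coordinatewise median of the block means of $Z$, and apply $S_{2t}$ with $t=C_0v\sqrt{\ell/b}$. We omit $v$ when $v=1$. The constants $L$, $\omega$, $C_0$ are chosen large, in this order.

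---

**Table 1. Estimator and confidence region based on both equations**

**Step 1 (pilot).** Start at the centre of a ball $\Gamma$ that contains $\gamma_0$. For $k=K,\dots,0$, replace $\gamma$ by $\Pi_\Gamma\widehat{\mathrm E}_{b_k}[\gamma+g(\gamma)]$. Call the result $\hat\gamma$, and write $\hat g=g(\hat\gamma)$, $\dot J=-\partial_\gamma g(\hat\gamma)$.

**Step 2 (search).** Let $\mathcal N=\{\nu:\|\nu\|\le L,\ \|\nu\|_1\le M\}$, $b=\lceil n_1/T\rceil$ and $\nu_1=0$. For $i=1,\dots,T$, with $0/0=0$, compute
$$\tilde r=\widehat{\mathrm E}_b[\dot J'\nu_i-e_1],\qquad u=\frac{S_\lambda\tilde r}{\|S_\lambda\tilde r\|},\qquad \nu_{i+1}=\Pi_{\mathcal N}\Big(\nu_i-T^{-1/2}\,\widehat{\mathrm E}_b[2\hat g\hat g'\nu_i+\omega\dot Ju]\Big).$$
Let $\bar\nu$ be the average of $\nu_1,\dots,\nu_T$.

**Step 3 (immunization).** Let $u_0=S_\lambda\widehat{\mathrm E}_{b_0}[\dot J'\bar\nu-e_1]$, and $u_{k+1}=\widehat{\mathrm E}_{b_k}[(I-\dot J')u_k;\rho^k]$ for $0\le k<K$. Put $\hat\nu=\bar\nu-\sum_{k<K}u_k$.

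**Step 4 (inference).** With $\mathbb E_*$ the average over all remaining observations, put
$$\check\alpha=\hat\gamma_1+\mathbb E_*[\hat\nu'\hat g],\qquad \hat\Sigma^2=\mathbb E_*[(\hat\nu'\hat g)^2].$$
Report $\check\alpha\pm\Phi^{-1}(1-\xi/2)\hat\Sigma/\sqrt n$ as the interval of level $1-\xi$.

---

Steps 1–3 use $O(n_1)=o(n)$ observations, so sample splitting has no first-order cost.

## 3. Main Theoretical Results

### 3.1. The Logistic Model under Primitive Assumptions

Fix $0<c<C<\infty$. Call $\gamma$ *$s$-sparse* if $\|\beta\|_0+\|\theta\|_0\le s$.

**Condition M.** (i) Equations (1) and (2) hold with an $s$-sparse $\gamma_0$, and $\|\gamma_0\|\le C$. (ii) For all unit vectors $u$, $\mathrm E(X'u)^2\ge c$ and $\mathrm E(X'u)^8\le C$. Also $\Omega\succeq cI$. (iii) $s\ge1$ and $s^2\ell^2/n\to0$.

Let $\mathcal P_n$ be the set of laws obeying (i) and (ii). A law is *interior* if it obeys them with $(s/2,2c,C/2)$ in place of $(s,c,C)$.

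Compared with Condition L of [1], we take identically distributed data, bound $\alpha_0$, use eight moments instead of four, and bound the spectrum of $\Omega$ instead of its diagonal. We need no lower bound on $w$ and no condition on $\max_i\|X_i\|_\infty$.

For $P\in\mathcal P_n$, let $\mathcal F$ be the Banach space of functions $\varphi(X)\in L^\infty$ with $\mathrm E[\varphi\,m(\gamma_0)]=0$. For $\|\varphi\|_\infty<1$, obtain $P_\varphi$ by reweighting the law of $X$ in proportion to $1+\varphi$. Each $P_\varphi$ obeys (1) and (2) with the same $\gamma_0$.

**Theorem 1 (Identification without Outcomes).** *Let $P\in\mathcal P_n$, $\alpha_0\ne0$ and $s\le p-2$. Suppose the regressors, apart from a possible intercept, have a Lebesgue density. Then, for all $\varphi$ in a dense $G_\delta$ subset of the open unit ball of $\mathcal F$, the only $s$-sparse solutions of $\mathrm E_{P_\varphi}[m(\gamma)]=0$ are $(\eta_0,\theta_0)$ and $(-\eta_0,\theta_0)$.*

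The sign cannot be recovered, because $G'$ is even. The next result is quantitative.

**Theorem 2 (Root-$n$ Inference without Outcomes).** *Let $p\ge n^2$ be a power of four, assume M(iii), and let $c$ be small and $C$ large enough. There are laws $P_n^*$, constants $\varrho,\varrho_1>0$ independent of $n$, and statistics $(\check\alpha,\hat\Sigma)$ that depend only on $(d_i,x_i)_{i\le n}$, with the following properties.*

*(a) Uniformly over $\mathcal B_n=\{P\in\mathcal P_n:\mathrm{Hel}(P,P_n^*)\le\varrho\}$,*
$$\sqrt n(\check\alpha-\alpha_0)/\hat\Sigma\rightsquigarrow N(0,1),\qquad\hat\Sigma=O_P(1).$$

*(b) Every $s$-sparse $\gamma$ with $\|\gamma-e_1\|\le\varrho_1$ is the parameter of a law in $\mathcal B_n$.*

By (b), $\alpha_0$ ranges over a fixed interval, and the supports of $\beta_0$ and $\theta_0$ are unrestricted.

We now restore the outcomes. For interior laws $P_n$, define
$$\mathcal U_n=\{P\in\mathcal P_n:\mathrm{Hel}(P,P_n)\le\sqrt{s/n}\},\qquad \mathcal R_n=\inf_{\hat\alpha}\sup_{P\in\mathcal U_n}n\,\mathrm E_P\{\hat\alpha-\alpha_0(P)\}^2.$$
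Population quantities in the next theorem are evaluated at $P_n$.

**Theorem 3 (Efficiency Bound).** *Assume M(iii) and $s\to\infty$.*

*(a) If $\lambda_1s\to0$ and $\lambda_2s\to\infty$, then*
$$\Sigma^2(\lambda_2)-o(1)\le\mathcal R_n\le\Sigma^2(\lambda_1)+o(1).$$

*(b) $\Sigma_0^2-\mathcal R_n\to0$ if and only if*
$$\mathcal D_n:=\sum_{j\le p}\min\{\vartheta_j^2,\ |\vartheta_j|/s\}\to0.$$

*(c) With $\bar w=\mathrm E[wz^2]/\mathrm E[z^2]$, we have $\Sigma_0^2/\mathcal R_n\le1/\bar w-3+o(1)$.*

Section 4 shows that (c) is sharp for every $\bar w\in(0,1/4]$.

**Remark 3.1 (Gaussian Designs).** Let $\mathcal T$ contain both supports, with $|\mathcal T|=o(s^2)$. Suppose $\mathrm E[x\mid d,x_{\mathcal T}]=az+Rx_{\mathcal T}$ for a vector $a$ and a matrix $R$, as for Gaussian regressors. Equation (2) gives $a\,\mathrm E[wz^2]=0$, so $a=0$. Any function of $(d,x_{\mathcal T})$ that is $w$-orthogonal to $x_{\mathcal T}$ is then $w$-orthogonal to $x$. Hence $\vartheta$ is supported on $\mathcal T$, and $\mathcal D_n\le\|\vartheta\|_1/s\to0$. In such designs double selection is efficient.

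**Theorem 4 (Uniform Validity and Dominance).** *Assume Condition M and (5). Run Table 1 with $g$ from (3) and $\Gamma=\{\|\gamma\|\le C\}$. Then, uniformly over $\mathcal P_n$,*
$$\sqrt n(\check\alpha-\alpha_0)/\hat\Sigma\rightsquigarrow N(0,1),\qquad\hat\Sigma^2\le\Sigma_0^2+o_P(1).$$
*Moreover, uniformly over $\mathcal P_n$ and over $\lambda$-immune $\nu$,*
$$\hat\Sigma^2\le\nu'V\nu+C'\min_{\|\tilde\nu\|_1\le M}\|\nu-\tilde\nu\|+o_P(1).\tag{6}$$

If $p\ell=o(n)$, one may take $M\gg\sqrt p$. Then $\hat\Sigma^2\le\Sigma^2(\lambda)+o_P(1)$ throughout the model.

### 3.2. Moment Systems under High-Level Assumptions

Theorems 2 and 4 follow from a result for a general continuously differentiable $g(\gamma)\in\mathbb R^{2p+1}$. The matrices $J(\gamma)$ and $V(\gamma)$ are defined as in (3).

**Condition Z.** (i) $\Gamma\subset\{\|\gamma\|\le C\}$ is a closed ball centred at a multiple of $e_1$, and $\mathrm E[g(\gamma_0)]=0$ for an $s$-sparse $\gamma_0\in\Gamma$.

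(ii) On $\Gamma$, for unit vectors $u,v$, we have $\mathrm E(u'g)^4\le C$ and $\mathrm E(u'\partial_\gamma g\,v)^2\le C$. The maps $J(\cdot)$ and $V(\cdot)$ are $C$-Lipschitz, and $V(\gamma_0)\succeq cJ(\gamma_0)J(\gamma_0)'$.

(iii) For a fixed $\rho\in(0,1)$ and some matrix $\Xi$ with entries bounded by $C/n$ in absolute value, $\|I-J(\gamma)-\Xi\|\le\rho$ on $\Gamma$.

The matrix $\Xi$ allows $J$ to be singular. This is needed without outcomes, when there are $p$ equations for $2p+1$ unknowns.

**Theorem 5.** *Assume Condition Z and (5). Run Table 1, taking $\bar\nu$ from Step 2 or equal to zero. Write $J_1=J(\hat\gamma)$ and $V_1=V(\hat\gamma)$. With probability $1-o(1)$,*
$$\|\hat\gamma-\gamma_0\|\lesssim\sqrt s\,\epsilon,\qquad\|\hat\nu-\bar\nu\|\le\frac{\|S_\lambda(J_1'\bar\nu-e_1)\|}{1-\rho}.$$
*Moreover $\hat\Sigma^2=\hat\nu'V_1\hat\nu+o_P(1)=O_P(1)$ and $\sqrt n(\check\alpha-\alpha_0)/\hat\Sigma\rightsquigarrow N(0,1)$. All statements are uniform over laws obeying Condition Z.*

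## 4. An Example

Let $x_1=1$, and let $x_2,\dots,x_p$ be independent random signs. Put $U=N^{-1/2}\sum_{j=2}^{N+1}x_j$, where $N<p$ and $N\to\infty$. The treatment is $d=\pm\sigma(U)$, with the sign decided by a fair coin. The function $\sigma$ is bounded above and away from zero. The outcome is independent of $X$, with a fixed prevalence in $(0,1)$.

Then $\alpha_0=0$, $\theta_0=0$, $\beta_0$ is an intercept, and $w,\tau$ are constants. The law is interior for suitable $c,C$. It also satisfies Condition L of [1] if $\ell^3=o(n)$. Let $s\to\infty$, and define
$$k_0=\frac{\tau\,\mathrm E[\sigma^2U]}{\mathrm E[\sigma^2U^2]},\qquad I^*=w\,\mathrm E[\sigma^2]+k_0^2\,\mathrm E[\sigma^2U^2].$$

For an upper bound, consider the estimating function
$$\nu'g(\gamma)=\big[\{y-G(X'\eta)\}d-(k_0/w)\,G'(X'\eta)(d-x'\theta)U\big]/I^*.$$
Its variance is $1/I^*$. The $\eta$-block of $J'\nu$ equals $e_1$, and the $\theta$-block is $-(k_0/I^*)\mathrm E[Ux]$. So $\nu$ is $O(N^{-1/2})$-immune, and $\|\nu\|_1\lesssim\sqrt N$.

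For a lower bound, take $h_\eta=e_1$ and $h_\theta=\mathrm E[\sigma^2(\tau-k_0U)x]$. By exchangeability and the choice of $k_0$, only the intercept entry of $h_\theta$ can be nonzero. Equation (4) gives $h'\mathcal Ih=I^*$. By Lemma 2, $\Sigma^2(\lambda_2)\ge1/I^*-o(1)$ whenever $\lambda_2\to0$.

If $N\gg s^2$, Theorem 3(a) therefore gives $\mathcal R_n=1/I^*+o(1)$, that is,
$$\frac{\Sigma_0^2}{\mathcal R_n}=1+\frac{1-4w}{w}\cdot\frac{(\mathrm E[\sigma^2U])^2}{\mathrm E[\sigma^2]\,\mathrm E[\sigma^2U^2]}+o(1).\tag{7}$$
By (6), the estimator of Table 1 achieves this gain when $\lambda^{-2}\ll N\ll M^2$, without being told $U$ or $\sigma$. Such tuning exists whenever $s^2\ell\ll N\ll n/\ell$. If instead $N\ll s^2$, then $\mathcal D_n\lesssim\sqrt N/s\to0$ and there is no gain.

For $\sigma=1+2\cdot\mathbf 1\{U>0\}$, the last fraction in (7) tends to $32/(25\pi)$. The limiting ratios are as follows.

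| Prevalence | 0.5 | 0.3 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| Double selection variance / minimax variance | 1.00 | 1.31 | 3.90 | 7.95 | 40.5 |
| Ceiling $1/w-3$ | 1.00 | 1.76 | 8.11 | 18.05 | 98.0 |

For $\sigma^2=t^2+\mathbf 1\{1<U\le1+t\}$, the limit of that fraction tends to one as $t\to0$. This proves that Theorem 3(c) is sharp.

## 5. Discussion

### 5.1. Relation to the Least Favourable Submodel

Section 5.3 of [1] deduces minimax efficiency provided that the least favourable submodels lie in the model. It proposes to move $\eta$ along $(1,-\theta_0')'$ while keeping $\theta_0$ fixed.

The weights move along this path. If the law of $X$ is held fixed, the solution of (2) moves with velocity $\vartheta$ and may cease to be sparse. If the law of $X$ is adjusted to preserve $\theta_0$, the adjustment has its own score, which contributes at least the second term of (4). Section 4 shows that the proviso can fail, even when $\mathrm E[wz\mid x]=0$. The coverage theorems of [1] are unaffected.

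### 5.2. Relation to Approximate Sparsity

The gain is only as credible as the sparsity of $\theta_0$. Suppose the second equation may have an arbitrary $L^2$ error of order $\sqrt{s/n}$, as in Remark 3.1 of [1], and $s\to\infty$. Then the path with a fixed law of $X$ is admissible and the gain is lost. Theorems 1 and 2 can thus be read as a measure of how strong the exact assumption is.

### 5.3. Scope of the Results

The criterion in Theorem 3(b) is exact. The uniformly valid estimator is slightly more conservative: it uses a tolerance below $1/(s\sqrt\ell)$ rather than $1/s$, and searches only directions of $\ell_1$ norm at most $M$. We do not claim that it attains $\mathcal R_n$ at every law. The estimator of Theorem 2 is built for the ball $\mathcal B_n$. All results are asymptotic, and the constants in Table 1 have not been tuned for practice.

## Appendix A. Proofs of Theorems

### Proof of Theorem 1

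*Step 1 (Surjectivity).* We claim that, for $\eta\ne\pm\eta_0$, the map $\varphi\mapsto\mathrm E[\varphi\,m(\gamma)]$ sends $\mathcal F$ onto $\mathbb R^p$.

Otherwise, for some $u\ne0$, the functional $\mathrm E[\varphi\,u'm(\gamma)]$ vanishes on $\mathcal F$. It is then a combination of the $p$ functionals defining $\mathcal F$, so $u'm(\gamma)=v'm(\gamma_0)$ almost surely for some $v$. Both sides are analytic in the non-constant regressors, so they agree everywhere. Since $G'(t)=1/\{4\cosh^2(t/2)\}$,
$$\cosh^2\Big(\frac{\alpha_0d+x'\beta_0}2\Big)(d-x'\theta)\,x'u=\cosh^2\Big(\frac{\alpha d+x'\beta}2\Big)(d-x'\theta_0)\,x'v.$$

Fix $x$ with $x'u\neq0$, and regard both sides as entire functions of $d$. The non-real zeros of the left side are $\{-x'\beta_0+(2k+1)\pi i\}/\alpha_0$, $k\in\mathbb Z$. Matching them with those of the right side gives $|\alpha|=|\alpha_0|$ and $x'\beta/\alpha=x'\beta_0/\alpha_0$. Such $x$ span $\mathbb R^p$. Hence $\eta=\pm\eta_0$, a contradiction.

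*Step 2 (Dimension count).* The $s$-sparse vectors form finitely many subspaces of dimension $s+1<p$. By Step 1 and continuity, their part with $\eta\ne\pm\eta_0$ is a countable union of compact balls $\mathcal C$ in these subspaces, each with the following property. For some $\varphi_1,\dots,\varphi_p\in\mathcal F$, the matrix $Y(\gamma)$ with columns $\mathrm E[\varphi_jm(\gamma)]$ is invertible on $\mathcal C$.

The set of $\varphi$ for which $\mathrm E[(1+\varphi)m(\gamma)]$ has no zero on $\mathcal C$ is open, by compactness. It is also dense. Indeed, $\varphi+\sum_jt_j\varphi_j$ produces a zero only if
$$t=-Y(\gamma)^{-1}\mathrm E[(1+\varphi)m(\gamma)]\quad\text{for some }\gamma\in\mathcal C.$$
These $t$ form a Lipschitz image of a ball of dimension less than $p$, which is a null set.

Baire's theorem excludes all $\mathcal C$ at once. Finally, if $\eta=\pm\eta_0$, the weights equal $w$, and uniqueness of weighted least squares gives $\theta=\theta_0$. ∎

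### Proof of Theorem 2

*Step 1 (The centre).* Let $Q$ be the $p\times p$ Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1'-I$, and let $\iota=\mathbf 1/\sqrt p$. Then $Q$ is symmetric, $Q^2=I$ and $Q\iota=\iota$. The entries of $Q$ and $\iota$ have modulus $p^{-1/2}\le1/n$.

Let $d$ be uniform on $[-1,1]$. The ratio $dG''(d)/G'(d)=-d\tanh(d/2)$ is not constant. Gram–Schmidt therefore gives bounded functions $\psi,\chi$ of $d$, with $|\chi|\le1/2$, such that
$$\mathrm E[dG'(d)\psi]=\mathrm E[G'(d)\chi]=0,\qquad f_\alpha:=\mathrm E[d^2G''(d)\psi]\ne0,\qquad f_1:=\mathrm E[dG''(d)\chi]\ne0.$$

Under $P_n^*$, let $x\mid d\sim N(\psi(d)\iota,\ I+\chi(d)Q)$ and $\mathrm E[y\mid X]=G(d)$. Then (1) and (2) hold with $\gamma_0=e_1$. The conditional covariance lies between $I/2$ and $3I/2$, and the conditional mean has bounded norm. So $P_n^*$ is interior for suitable $c,C$.

*Step 2 (An approximate left inverse).* Let $J_m=-\mathrm E[\partial_\gamma m]$. At $P_n^*$ and $\gamma=e_1$, it equals
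$$J_m^*=\big(-f_\alpha\iota,\ \ -f_0I-f_1Q-f_2\iota\iota',\ \ a_0I+a_2\iota\iota'\big),$$
where $a_0=\mathrm E[G'(d)]>0$ and $f_0,f_2,a_2$ are constants. Define
$$W=\begin{pmatrix}-\iota'/f_\alpha\\-Q/f_1\\\{I-(f_0/f_1)Q\}/a_0\end{pmatrix}.$$
Then $\|W\|\lesssim1$. Multiplying out, each block of $\Xi:=I-WJ_m^*$ is a bounded combination of $\iota$, $\iota'$, $\iota\iota'$ and $Q$. Its entries are therefore $O(1/n)$.

*Step 3 (Condition Z).* Take $g=Wm$, which does not involve $y$. By Lemma 1(c), every $P\in\mathcal B_n$ has its parameter in $\Gamma=\{\|\gamma-e_1\|\le C'\varrho\}$. By Lemma 1(a,c), on $\Gamma$,
$$\|I-J(\gamma)-\Xi\|=\|W\{J_m^*-J_m(\gamma)\}\|\lesssim\varrho.$$
For small $\varrho$, this gives Z(iii) with $\rho=1/2$. Also
$$V(\gamma_0)=W\Omega W'\succeq cWW'\succeq c\|J_m(\gamma_0)\|^{-2}J(\gamma_0)J(\gamma_0)'.$$
The rest of Z(ii) follows from Lemma 1(a).

Theorem 5 with $\bar\nu=0$ proves (a). Lemma 3 with $a=a_*$ proves (b). ∎

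### Proof of Theorem 3

Write $\gamma_0$ for the parameter of $P_n$.

*Step 1 (Upper bound).* Let $\nu$ attain $\Sigma^2(\lambda)$, so that $\|\nu\|\lesssim1$. Consider the estimator $\alpha_0(P_n)+n^{-1}\sum_i\nu'g_i(\gamma_0)$.

For $P\in\mathcal U_n$ with parameter $\gamma_0+\delta$, Lemma 1 gives
$$\|\delta\|\lesssim\sqrt{s/n},\qquad\|\delta\|_1\lesssim s/\sqrt n,\qquad\|\mathrm E_Pg(\gamma_0)-J\delta\|\lesssim s/n.$$
The bias is thus $(J'\nu-e_1)'\delta+O(s/n)$. Also $\mathrm E_P\{\nu'g(\gamma_0)\}^2=\Sigma^2(\lambda)+o(1)$. Hence
$$\mathcal R_n\le\Sigma^2(\lambda)+C'\lambda^2s^2+o(1).\tag{8}$$

*Step 2 (A sparse prior).* For the lower bound, it suffices to treat subsequences along which $\Sigma^2(\lambda_2)$ has a positive limit. Divide the maximizer in Lemma 2 by its first coordinate, and call the result $h^\circ$. Then
$$h_1^\circ=1,\qquad\|h^\circ\|=O(1),\qquad\|h^\circ\|_1\le1/\lambda_2=o(s),\qquad h^{\circ\prime}\mathcal Ih^\circ\le1/\Sigma^2(\lambda_2).$$
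Pass to a further subsequence on which $h^{\circ\prime}\mathcal Ih^\circ\to i_*>0$.

Fix $t\in\mathbb R$. Put $\bar h=th^\circ$ and $\kappa=(\|h^\circ\|_1/s)^{1/2}\to0$. Draw $h$ with independent coordinates as follows.

- If $j=1$ or $|\bar h_j|>\kappa$, set $h_j=\bar h_j$.
- Otherwise set $h_j=\kappa\,\mathrm{sign}(\bar h_j)$ with probability $|\bar h_j|/\kappa$, and $h_j=0$ with the remaining probability.

Then $\mathrm E_hh=\bar h$. There are $o(s)$ coordinates of the first kind. The number $N_h$ of nonzero coordinates of the second kind has mean $o(s)$. So $\mathcal G=\{N_h\le s/4\}$ has probability tending to one. On $\mathcal G$, for large $n$,
$$\|h\|_0\le s/2,\qquad\|h\|^2\le\|\bar h\|^2+\kappa^2N_h=o(s).$$

For such $h$, apply Lemma 3 with $\delta=h/\sqrt n$ and $a=(s/\sqrt n)^{1/2}$. Here $a\to0$, $\|\delta\|/a\to0$ and $\|\delta\|^2/a=o(n^{-1/2})$. We obtain a law in $\mathcal U_n$ whose treatment coefficient is $\alpha_0+t/\sqrt n$. Let $\bar P_t$ be the mixture of the $n$-fold products of these laws, conditional on $\mathcal G$.

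*Step 3 (Likelihood ratio of the mixture).* With $l_\delta$ as in Lemma 3, put $\Lambda_h=\prod_{i\le n}(1+l_{h/\sqrt n,\,i})$. Norms below are taken under $P_n^{\otimes n}$.

On $\mathcal G$ we have $\mathrm E\,l_{h/\sqrt n}^4\lesssim s^2/n^2=o(1/n)$. Lemma 4 therefore gives
$$\big\|d\bar P_t/dP_n^{\otimes n}-\mathrm E_h[\Lambda_h\mid\mathcal G]\big\|_{L^1}\to0.$$

Next we remove the conditioning. Let $\bar C=\|\mathcal I\|$. Since
$$\langle\Lambda_h,\Lambda_{\tilde h}\rangle_{L^2}=(1+h'\mathcal I\tilde h/n)^n,$$
we have $\|\Lambda_h\|_{L^1}\le e^{\bar C\|h\|^2/2}=O(e^{N_h/2})$. Off $\mathcal G$, $N_h/2\le N_h-s/8$. Thus $\mathcal G^c$ contributes at most $O(\mathrm E_he^{N_h-s/8})=O(e^{o(s)-s/8})\to0$.

Finally, let $\mathsf M_k=\mathrm E_hh^{\otimes k}-\bar h^{\otimes k}$, and let $\tilde h$ be an independent copy of $h$. Then
$$\begin{aligned}\|\mathrm E_h\Lambda_h-\Lambda_{\bar h}\|_{L^2}^2&=\sum_{k\le n}\binom nkn^{-k}\langle\mathsf M_k,\mathcal I^{\otimes k}\mathsf M_k\rangle\le\sum_{k\ge0}\frac{\bar C^k}{k!}\|\mathsf M_k\|^2\\&=\mathrm Ee^{\bar Ch'\tilde h}-2\,\mathrm Ee^{\bar Ch'\bar h}+e^{\bar C\|\bar h\|^2}.\end{aligned}$$
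By Jensen's inequality, $\mathrm Ee^{\bar Ch'\bar h}\ge e^{\bar C\|\bar h\|^2}$. A coordinate of the second kind satisfies
$$\mathrm Ee^{\bar Ch_j\tilde h_j}=1+(\bar h_j/\kappa)^2(e^{\bar C\kappa^2}-1)\le\exp(\bar C\bar h_j^2e^{\bar C\kappa^2}),$$
and the same upper bound is trivial for the first kind. The squared distance is therefore at most
$$\exp(\bar C\|\bar h\|^2e^{\bar C\kappa^2})-\exp(\bar C\|\bar h\|^2)\to0.$$

*Step 4 (Lower bound).* Step 3, a Taylor expansion of $\log\Lambda_{\bar h}$ and Lyapunov's theorem give
$$\log\frac{d\bar P_t}{dP_n^{\otimes n}}=tZ_n-\frac{t^2i_*}2+o_P(1),\qquad Z_n\rightsquigarrow N(0,i_*).$$
Under such an expansion, the local asymptotic minimax theorem [13, Theorem 3.11.5] states that any statistics $\hat t_n$ satisfy
$$\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{t\in F}\mathrm E_{\bar P_t}(\hat t_n-t)^2\ge1/i_*.$$
Take $\hat t_n=\sqrt n\{\hat\alpha-\alpha_0(P_n)\}$. The risk under each $\bar P_t$ is an average of risks over $\mathcal U_n$. Hence $\liminf\mathcal R_n\ge1/i_*$, which together with (8) proves (a).

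*Step 5 (Parts (b) and (c)).* Let $\Delta(\lambda)=\Sigma_0^2-\Sigma^2(\lambda)$. By Lemma 2, $\Delta$ is concave and $\Delta(0)=0$. Since $\|\theta_0\|_1\lesssim\sqrt s$, the same lemma shows that $\Delta(1/s)\to0$ if and only if $\mathcal D_n\to0$.

Suppose $\Delta(1/s)\to0$. Then $\Delta(t_n/s)\le t_n\Delta(1/s)\to0$ for some $t_n\to\infty$, and (a) gives $\Sigma_0^2-\mathcal R_n\to0$. Conversely, for fixed $t\in(0,1)$, concavity and (8) give
$$\Sigma_0^2-\mathcal R_n\ge t\,\Delta(1/s)-C't^2-o(1).$$
If $\Delta(1/s)\not\to0$, the right side has a positive upper limit for small $t$. This proves (b).

For (c), take $h=(1,-\theta_0',0')'$. Then $Bh_\eta=\mathrm E[\tau z\,m(\gamma_0)]$, and $\Omega$ is the Gram matrix of $m(\gamma_0)$. Bessel's inequality in (4) gives
$$h'\mathcal Ih\le\mathrm E[wz^2]+\mathrm E[\tau^2z^2]=\mathrm E[(1-3w)z^2].$$
With $\lambda_2=s^{-3/4}$ we have $\lambda_2\|h\|_1\to0$. Part (a) and Lemma 2 now yield $\mathcal R_n\ge1/\mathrm E[(1-3w)z^2]-o(1)$. ∎

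### Proof of Theorem 4

Lemma 1 gives Condition Z with $\Xi=0$, so Theorem 5 gives asymptotic normality. We work on the event used in its proof.

*Step 1 (Reduction to the search).* Define the convex function
$$F(\nu)=\nu'V_1\nu+\omega\|S_\lambda(J_1'\nu-e_1)\|.$$
Both $\bar\nu$ and $\hat\nu$ are bounded by constants that do not depend on $\omega$. For large $\omega$, the bound on $\|\hat\nu-\bar\nu\|$ in Theorem 5 therefore implies $\hat\nu'V_1\hat\nu\le F(\bar\nu)$.

*Step 2 (Accuracy of the search).* Consider iteration $i$, where the threshold is $t\asymp\epsilon\sqrt T$. Put $r=J_1'\nu_i-e_1$. By Lemma 5, each $\tilde r_j$ lies between $0$ and $r_j$, and within $3t$ of $r_j$. At most $\|r\|^2/\lambda^2$ coordinates have $|r_j|>\lambda$. Hence
$$u'r-\lambda\|u\|_1\ge u'\tilde r-\lambda\|u\|_1=\|S_\lambda\tilde r\|\ge\|S_\lambda r\|-3t\|r\|/\lambda.$$
Also $\|S_\lambda v\|\ge u'v-\lambda\|u\|_1$ for every $v$.

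Let $a_i=2V_1\nu_i+\omega J_1u$, and let $\tilde a_i$ be its estimate in Table 1. For $\nu\in\mathcal N$, the preceding bounds give
$$F(\nu_i)-F(\nu)\le a_i'(\nu_i-\nu)+O(t/\lambda)\le\tilde a_i'(\nu_i-\nu)+O(tM).$$
Lemma 5 also gives $\|\tilde a_i\|\le\|a_i\|\lesssim1$. Since projection is nonexpansive,
$$2T^{-1/2}\,\tilde a_i'(\nu_i-\nu)\le\|\nu_i-\nu\|^2-\|\nu_{i+1}-\nu\|^2+\|\tilde a_i\|^2/T.$$
Summing over $i$, and using convexity and (9) below,
$$F(\bar\nu)\le\min_{\mathcal N}F+O(T^{-1/2}+tM)=\min_{\mathcal N}F+o(1).$$

*Step 3 (Conclusion).* Replacing $(J_1,V_1)$ by $(J,V)$ changes $F$ by $o(1)$ on $\mathcal N$. Choose $L$ so that $\nu'V\nu\le\Sigma_0^2$ implies $\|\nu\|\le L$. The projection of such a $\nu$ on the $\ell_1$ ball of radius $M$ lies in $\mathcal N$, and $F$ is Lipschitz on bounded sets. This proves (6) when $\nu'V\nu\le\Sigma_0^2$.

Finally, $\|\nu_0\|_1\lesssim\sqrt s=o(M)$. Taking $\nu=\nu_0$ gives $\hat\Sigma^2\le\Sigma_0^2+o_P(1)$, which also covers all other $\nu$. ∎

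### Proof of Theorem 5

From (5),
$$\epsilon/\lambda\le M\epsilon\le\zeta^{3/4},\qquad\lambda s\epsilon+s\epsilon^2=o(n^{-1/2}),\qquad1/n=o(\epsilon^2).\tag{9}$$
There are at most $n$ batches, and each has size much larger than $\ell$.

Apply Lemma 5(a) to the batches in turn, conditionally on the past. The required variance bounds follow from Z(ii) and the norm bounds proved inductively below. With probability $1-o(1)$, every median is within $t/2$ of its conditional mean in sup norm. We work on this event.

*Step 1 (Pilot).* Let $\mathcal S=\{1\}\cup\mathrm{support}(\gamma_0)$. At stage $k$ the threshold is $t\asymp\epsilon\rho^{-k/2}$. By Z(iii),
$$\mathrm E[\gamma+g(\gamma)]=\gamma_0+a+\Xi(\gamma-\gamma_0),\qquad\|a\|\le\rho\|\gamma-\gamma_0\|.$$

Suppose $\|\gamma-\gamma_0\|_1\lesssim1/\epsilon$, as holds at the start. Then the last term has sup norm $O(1/(n\epsilon))=o(t)$. So Lemma 5(b) applies with target $\gamma_0+a$. Before projection, the error in coordinate $j$ is at most $|a_j|+3t$ on $\mathcal S$, and at most $\min\{|a_j|,a_j^2/t\}$ off $\mathcal S$.

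Projection on $\Gamma$ increases neither the Euclidean error nor the coordinates off $\mathcal S$. The new iterate $\gamma^+$ thus obeys
$$\|\gamma^+-\gamma_0\|\le\rho\|\gamma-\gamma_0\|+3t\sqrt{s+1},\qquad\|\gamma^+-\gamma_0\|_1\le\sqrt{s+1}\,\|\gamma^+-\gamma_0\|+\|a\|^2/t.$$
The second bound is $O(1/\epsilon)$ because $\Gamma$ is bounded, which closes the induction. Iterating the first bound gives
$$\|\hat\gamma-\gamma_0\|\lesssim\rho^K+\sqrt s\,\epsilon\sum_k\rho^{k/2}\lesssim\sqrt s\,\epsilon.$$
The same bound holds for $\|a\|$ at the last stage. Hence $\|\hat\gamma-\gamma_0\|_1\lesssim s\epsilon$.

*Step 2 (Immunization).* Let $r=J_1'\bar\nu-e_1$. Lemma 5(b) gives
$$\|u_0\|\le\|S_\lambda r\|\lesssim1,\qquad\|u_0\|_1\lesssim1/\epsilon,\qquad\|r-u_0\|_\infty\le\lambda+O(\epsilon).$$

Suppose $\|u_k\|\le\rho^k\|u_0\|$ and $\|u_k\|_1\lesssim\rho^k/\epsilon$. The next threshold is $t\asymp\epsilon\rho^{k/2}$, so $\|\Xi'u_k\|_\infty=o(t)$. Lemma 5(b) with target $(I-J_1'-\Xi')u_k$ gives
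$$\|u_{k+1}\|\le\rho\|u_k\|,\qquad\|u_{k+1}\|_1\le\|u_k\|^2/t,\qquad\|(I-J_1')u_k-u_{k+1}\|_\infty\le4t.$$
This closes the induction and proves the bound on $\|\hat\nu-\bar\nu\|$. By telescoping,
$$J_1'\hat\nu-e_1=(r-u_0)+\sum_{k<K}\{(I-J_1')u_k-u_{k+1}\}+u_K.$$
Therefore $\|J_1'\hat\nu-e_1\|_\infty\le\lambda+O(\epsilon)\le2\lambda$ for large $n$.

*Step 3 (Normality).* Condition on the batches. Since $J(\cdot)$ is Lipschitz, $\mathrm E\hat g=-J_1(\hat\gamma-\gamma_0)+O(s\epsilon^2)$ in norm. Thus
$$\check\alpha-\alpha_0=(\mathbb E_*-\mathrm E)[\hat\nu'\hat g]-(J_1'\hat\nu-e_1)'(\hat\gamma-\gamma_0)+O(s\epsilon^2).$$
The last two terms are $O(\lambda s\epsilon+s\epsilon^2)=o(n^{-1/2})$.

The variable $\hat\nu'\hat g$ has mean $o(1)$ and a bounded fourth moment. Its second moment satisfies
$$\hat\nu'V_1\hat\nu\ge c\|J_1'\hat\nu\|^2-o(1)\ge c/2.$$
Apply the Berry–Esseen theorem and Chebyshev's inequality to the remaining $n-o(n)$ observations. ∎

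## Appendix B. Auxiliary Results

**Lemma 1 (Regularity).** *There are $c_1,c_2>0$ and $\rho\in(0,1)$ such that, for $g$ in (3), $P,\tilde P\in\mathcal P_n$, $\|\gamma\|,\|\tilde\gamma\|\le C$ and unit vectors $u,v$, the following hold.*

*(a) $\mathrm E(u'g)^4+\mathrm E(u'\partial_\gamma g\,v)^2\lesssim1$, and $\|u'\{g(\gamma)-g(\tilde\gamma)\}\|_{L^2}\lesssim\|\gamma-\tilde\gamma\|$. The maps $J(\cdot)$ and $V(\cdot)$ are Lipschitz.*

*(b) $\|I-J(\gamma)\|\le\rho$. The eigenvalues of $V$ and $\mathcal I$ are bounded above and away from zero.*

*(c) The quantities $\gamma_0$, $J(\gamma)$ and $V(\gamma)$ differ under $P$ and $\tilde P$ by $O(\mathrm{Hel}(P,\tilde P))$ in norm.*

*Proof.* All derivatives of $G$ are bounded. So $u'g$, and its first and second directional derivatives, are bounded by sums of products of at most two, three and four linear forms in $X$, respectively. Hölder's inequality gives (a).

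For (b), Cauchy–Schwarz gives, for a large constant $t$,
$$\mathrm E[G'(X'\eta)(X'u)^2]\ge G'(t)\Big\{c-\sqrt{\mathrm E(X'u)^4\;\mathrm P(|X'\eta|>t)}\Big\}\ge c'>0.$$
So $H$ and $A$ are uniformly positive definite over $\|\gamma\|\le C$, while $B$ is bounded. For small $c_2/c_1$, Young's inequality gives $u'J(\gamma)u\gtrsim c_1$, and $\|J(\gamma)\|\lesssim c_1$. Expanding $\|\{I-J(\gamma)\}u\|^2$ and taking $c_1$ small gives $\rho$. The eigenvalue bounds follow, using $\Omega\succeq cI$.

For (c), use
$$|(\mathrm E_P-\mathrm E_{\tilde P})f|\le\mathrm{Hel}(P,\tilde P)\,\big(\|f\|_{L^2(P)}+\|f\|_{L^2(\tilde P)}\big),$$
together with $(1-\rho)\|\gamma-\gamma_0(P)\|\le\|\mathrm E_Pg(\gamma)\|$ at $\gamma=\gamma_0(\tilde P)$. ∎

**Lemma 2 (Duality).** *For $P\in\mathcal P_n$,*
$$\Sigma^2(\lambda)=\max_h\{2h_1-h'\mathcal Ih-2\lambda\|h\|_1\}=\max_{h\ne0}\frac{(h_1-\lambda\|h\|_1)_+^2}{h'\mathcal Ih}.$$
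*The first maximizer satisfies $h_1-\lambda\|h\|_1=h'\mathcal Ih=\Sigma^2(\lambda)$. With $h^0=\Sigma_0^2\,(1,-\theta_0',\vartheta')'$,*
$$\Sigma_0^2-\Sigma^2(\lambda)\asymp\sum_j\min\{(h_j^0)^2,\ \lambda|h_j^0|\}.$$

*Proof.* For $r=J'\nu$, we have $\nu'V\nu=r'\mathcal I^{-1}r=\max_h(2h'r-h'\mathcal Ih)$. Minimize over the cube $\|r-e_1\|_\infty\le\lambda$ and apply the minimax theorem. Optimizing the scale of $h$ gives the next two claims.

By (4), the minimum of $h'\mathcal Ih$ subject to $h_1=1$ is $\Sigma_0^{-2}$, attained at $(1,-\theta_0',\vartheta')'$. Hence $\mathcal I^{-1}e_1=h^0$, and
$$\Sigma_0^2-\Sigma^2(\lambda)=\min_h\{(h-h^0)'\mathcal I(h-h^0)+2\lambda\|h\|_1\}.$$
Up to constant factors, $\mathcal I$ may be replaced by the identity. The problem then separates by coordinates. ∎

**Lemma 3 (Moving the Parameter within the Model).** *There is a constant $a_*\in(0,1)$ with the following property. Let $P$ be interior, $0<a\le a_*$, $\|\delta\|\le a_*a$, and let $\gamma=\gamma_0+\delta$ be $s$-sparse. Then some $\tilde P\in\mathcal P_n$ has parameter $\gamma$ and satisfies*
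$$\big\|\sqrt{d\tilde P/dP}-1-l_\delta/2\big\|_{L^2(P)}\lesssim\|\delta\|^2/a,\qquad l_\delta:=\delta'J'V^{-1}g(\gamma_0).$$
*In particular, $\mathrm{Hel}(\tilde P,P)\lesssim\|\delta\|$.*

*Proof.* Write $m=m(\gamma)$ and $\mu_0=\Omega^{-1}(A\delta_\theta-B\delta_\eta)$, so that
$$l_\delta=\{y-G(X'\eta_0)\}X'\delta_\eta+\mu_0'm(\gamma_0).$$
By Lemma 1, $\mathrm Em=-\Omega\mu_0+O(\|\delta\|^2)$ and $\mathrm E[mm']=\Omega+O(\|\delta\|)$.

Consider the continuous map
$$\mu\mapsto\mathrm E[mm']^{-1}\{\mathrm E[S_a(\mu'm)\,m]-\mathrm Em\}.$$
Since $|S_a(t)|\le t^2/a$, its value has norm $\lesssim\|\delta\|+\|\mu\|^2/a$. For small $a_*$, it maps a ball of radius $C'\|\delta\|$ into itself. Brouwer's theorem gives a fixed point $\mu$, and $\mu=\mu_0+O(\|\delta\|^2/a)$.

Let $\phi=\mu'm-S_a(\mu'm)$ and $f=(1+\phi)/(1+\mathrm E\phi)$. Then $|\phi|\le a$, and the fixed point equation says that $\mathrm E[fm]=0$. Define $\tilde P$ by reweighting $X$ with $f$ and setting $\mathrm E[y\mid X]=G(X'\eta)$. Since $|f-1|\lesssim a$ and $P$ is interior, $\tilde P\in\mathcal P_n$ for small $a_*$.

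Lemma 1(a) gives $\|\phi-\mu_0'm(\gamma_0)\|_{L^2}\lesssim\|\delta\|^2/a$. This also bounds $|\mathrm E\phi|$, and so $\|f-1\|_{L^4}\lesssim\|\delta\|$. Hence
$$\big\|\sqrt f-1-\mu_0'm(\gamma_0)/2\big\|_{L^2}\lesssim\|\delta\|^2/a.$$

The function $\{G(t)^y(1-G(t))^{1-y}\}^{1/2}$ has two bounded derivatives in $t$, and its logarithmic derivative is $\{y-G(t)\}/2$. Its linearization at $X'\eta_0$ thus has $L^2$ error $O(\|\delta\|^2)$. Multiply the two expansions. The cross term is $O(\|\delta\|^2)$ by the $L^4$ bounds. ∎

**Lemma 4 (Products).** *Suppose $\tilde P\ll P$, $\mathrm E_Pl=0$, $\mathrm E_Pl^4=o(1/n)$ and $\|\sqrt{d\tilde P/dP}-1-l/2\|_{L^2}=o(n^{-1/2})$. Then*
$$\Big\|\frac{d\tilde P^{\otimes n}}{dP^{\otimes n}}-\prod_{i\le n}(1+l_i)\Big\|_{L^1}\to0.$$

*Proof.* The negative part of $1+l$ is at most $l^4$. So $\mathrm E|1+l|$ and $\mathrm E(1+l)_+$ are both $1+o(1/n)$. The $L^1$ distance between $\prod(1+l_i)$ and $\prod(1+l_i)_+$ is the difference of their $n$th powers, which tends to zero.

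Also $|\sqrt{(1+l)_+}-1-l/2|\le l^2/2$. The law with density proportional to $(1+l)_+$ is therefore at Hellinger distance $o(n^{-1/2})$ from $\tilde P$. Their $n$-fold products merge in total variation. ∎

**Lemma 5 (Thresholded Medians).** *(a) Let $Z\in\mathbb R^{2p+1}$ have coordinate variances at most $v^2$, and let $b\ge\lceil32\ell\rceil$. With probability at least $1-3n^{-3}$, the median of block means is within $C'v\sqrt{\ell/b}$ of $\mathrm EZ$ in sup norm.*

*(b) Let $\|\hat a-a\|_\infty\le t$ and $\tilde a=S_{2t}\hat a$. Then each $\tilde a_j$ lies between $0$ and $a_j$, $|\tilde a_j-a_j|\le3t$, and $|\tilde a_j|\le a_j^2/t$.*

*Proof.* (a) By Chebyshev's inequality, each block mean misses the bound with probability at most $1/4$. By Hoeffding's inequality, the median misses it with probability at most $e^{-4\ell}$. Take a union bound over the coordinates.

(b) If $\tilde a_j>0$, then $\tilde a_j=\hat a_j-2t\le a_j-t$, so $a_j>t$. The negative case is symmetric. Finally, $|\tilde a_j-\hat a_j|\le2t$. ∎
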